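\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hh}{\mathcal{H}}

\title{Safe Linear Leveling Bandits:\\ A Correction and a Short Regret Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{leveling} bandit, the learner steers its outcomes toward a target while staying between two safety limits. Demirel, Ozdemir and Tekin proposed a Thompson sampling algorithm for the linear case, SALE-LTS, and stated a regret bound of order $T^{1/2}\log^{3/2}T\cdot d^{3/2}\log^{1/2}d$. That theorem is false as printed. The regret can be linear if the safe seed lies on a safety limit, or if the perturbation is one-sided. We give a short proof of the corrected theorem, in which each seed set contains a point with a fixed safety margin and the perturbation satisfies a density condition met by every $\mathcal N(0,\sigma^2I_d)$. The algorithm is unchanged. The new bound is smaller by a factor of order $\sqrt{\log T}$, so it implies the original inequality at all large horizons. Counterexamples show that none of the three restrictions (on the seed, the perturbation and the horizon) can simply be dropped.
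\end{abstract}

\section{Introduction}\label{sec:intro}
A multi-armed bandit (MAB) learner sees only the outcomes of the actions it plays, so it must pay for information with regret. When outcomes are linear in the actions, least squares gives a confidence ellipsoid for the unknown parameter \citep{abbasi2011}. Thompson sampling (TS) explores by perturbing the center of this ellipsoid. \citet{agrawal2013} analyze TS through \emph{unsaturated} actions, whose regret is at most their confidence width. \citet{abeille2017} base their analysis on the concentration and anti-concentration of the perturbation. \citet{russo2019} compares the actual perturbation with an independent copy, and \citet{abeille2025} combine this device with moment conditions.

Safety constraints confine the learner to actions that it can certify. \citet{moradipari2021} handle this for TS by scaling the optimal action toward a known safe one. \citet{pacchiano2021} use a similar mixture for an optimistic algorithm, with a bound that depends on the margin of the safe action. \citet{gangrade2025} combine scaling with unsaturation when the constraints are perturbed too.

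These works maximize a reward. \citet{demirel2021} instead ask for outcomes near a target, and their Theorem~1 bounds the regret of their algorithm, SALE-LTS. \citet{demirel2022} study the same task with a different algorithm based on Gaussian processes, and bound its regret for a single context under a safe-path assumption. We know of no other proof, and no correction, of the SALE-LTS bound.

We do not prove that theorem under its printed hypotheses, because it fails under them. We prove a corrected version. The independent copy, unsaturation and scaling are borrowed from the works above. The step we believe to be new is a convexity argument (Lemma~\ref{l:stall}), which makes it unnecessary to track the growth of the certified set.

\begin{tcolorbox}[colback=black!8,colframe=black!8]
\textbf{Key Contributions}
\begin{itemize}[leftmargin=*]
\item In \S\ref{sec:regret} we bound the regret of SALE-LTS, with leading term $\mathcal O(T^{1/2}\log T\cdot d^{3/2}\log^{1/2}d)$. Contexts may be adaptive, and the target may lie anywhere in the safe interval.
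\item The proof is three short lemmas about a single round, followed by one summation. It needs no high-probability event for the perturbations, no set of optimistic parameters and no count of exploration rounds. It uses no result of \citet{demirel2021}.
\item In \S\ref{sec:counter} we give two-dimensional counterexamples to the printed theorem and locate the error in its proof.
\end{itemize}
\end{tcolorbox}

\section{Problem Formulation}\label{sec:prob}
\paragraph{Notation} We follow the model of \citet{demirel2021}. Contexts and actions lie in compact convex sets $\mathcal Z\subset\mathbb R^{d_z}$ and $\mathcal A\subset\mathbb R^{d_a}$, with $d=d_z+d_a\ge2$. Put $\X=\mathcal Z\times\mathcal A$. The context $z_t$ determines the convex set $\X_t=\{z_t\}\times\mathcal A$ of \emph{pseudo-actions} available in round $t$. We write $\norm{x}_V=\sqrt{x^\top Vx}$.

\paragraph{Observations} Playing $x_t\in\X_t$ returns $o_t=x_t^\top\theta_*+\xi_t$, where $\theta_*\in\mathbb R^d$ is unknown and $\xi_t$ is noise.

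\paragraph{Safety and Regret} The target $K$ and the limits $C_1\le K\le C_2$ are known, and $C=(C_2-C_1)/2$. Define the loss, the safety margin and the regret by
\[
\ell(x)=\abs{x^\top\theta_*-K},\qquad
\mu(x)=\min\{x^\top\theta_*-C_1,\;C_2-x^\top\theta_*\},\qquad
R_T=\sum_{t=1}^T\ell(x_t).
\]
A pseudo-action is \emph{safe} if $\mu(x)\ge0$. Each context comes with a nonempty \emph{seed set} $\X_t^{iss}\subseteq\X_t$ of safe pseudo-actions. Both may depend on the past.

\begin{assumption}\label{a:1}
Given $x_t$ and everything that precedes it, $\xi_t$ is centered and $R$-sub-Gaussian, where $R\ge0$.
\end{assumption}
\begin{assumption}\label{a:2}
For some $S,L>0$, we have $\norm{\theta_*}_2\le S$ and $\norm{x}_2\le L$ on $\X$.
\end{assumption}
\begin{assumption}\label{a:3}
Each $\X_t$ contains a point $x_t^*$ with $\ell(x_t^*)=0$.
\end{assumption}
\begin{assumption}\label{a:4}
There is $\Delta>0$ such that each $\X_t^{iss}$ contains a point $s_t$ with $\mu(s_t)\ge\Delta$.
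\end{assumption}

The first two assumptions are those of \citet{demirel2021}. The third is weaker than theirs, which makes the target attainable for every parameter within distance $\epsilon$ of $\theta_*$. The fourth is added. The learner needs to know neither $\Delta$ nor which seed is $s_t$. By decreasing $\Delta$, we arrange that
\begin{equation}\label{eq:delta}
\text{for } i=1,2,\quad\text{either } C_i=K\text{ or }\abs{C_i-K}\ge\Delta .
\end{equation}

\paragraph{Key Challenges} The standard potential argument controls uncertainty only along the pseudo-actions that are played. Other directions may stay uncertain forever, so we cannot wait for the whole safe set to be learned. We argue locally instead. Suppose the chosen point is near the target, yet its loss exceeds its confidence width. Then a neighborhood of it is certified. The sampled loss is convex, so the point is also an \emph{unconstrained} minimizer, and the safety mechanism drops out of the analysis.

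\section{SALE-LTS Algorithm}\label{sec:algo}
We recall the algorithm of \citet{demirel2021}. Fix a horizon $T$, $\delta\in(0,1)$ and $\lambda\ge\max\{1,L^2\}$, and let $\delta'=\delta/(4T)$. Set
\[
V_t=\lambda I_d+\sum_{i<t}x_ix_i^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{i<t}o_ix_i,\qquad
\beta_t=R\sqrt{d\log\frac{1+(t-1)L^2/\lambda}{\delta'}}+\sqrt\lambda\,S .
\]

\paragraph{Safety Mechanism} Let $\mathcal C_t=\{\theta:\norm{\theta-\hat\theta_t}_{V_t}\le\beta_t\}$. The certified set and the feasible set are
\[
\hat\X_t^s=\{x\in\X_t:C_1\le x^\top\theta\le C_2\text{ for all }\theta\in\mathcal C_t\},
\qquad F_t=\hat\X_t^s\cup\X_t^{iss}.
\]
\begin{proposition}[{\citealp[Theorem~2]{abbasi2011}}]\label{p:conf}
Under Assumptions~\ref{a:1} and~\ref{a:2}, $\Prob\{\theta_*\in\mathcal C_t\text{ for all }t\}\ge1-\delta'$.
\end{proposition}

\paragraph{Acquisition Strategy} The first pseudo-action is a seed. In round $t\ge2$, the learner draws a fresh $\eta_t\sim D^{TS}$ and plays
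\[
x_t\in\argmin_{x\in F_t}\abs{x^\top\tilde\theta_t-K},
\qquad\text{where }\tilde\theta_t=\hat\theta_t+\beta_tV_t^{-1/2}\eta_t .
\]
The algorithm presupposes that the minimum is attained, as it is for closed seed sets. Any measurable rule may break ties. Let $\Hh_t$ be the $\sigma$-field of everything before the draw of $\eta_t$, including $z_t$, $\X_t^{iss}$ and any tie-breaking randomness. Thus $F_t$ is determined by $\Hh_t$, and $\eta_t$ is independent of $\Hh_t$.

\section{Regret Analyses}\label{sec:regret}

\subsection{Main Event}\label{sec:event}
Fix $t\ge2$ and a history $\Hh_t$ on which $\hat E_t=\{\theta_*\in\mathcal C_t\}$ holds. Let $w(x)=\norm{x}_{V_t^{-1}}$, and note that $w\le L/\sqrt\lambda\le1$ on $\X$. For a value $\eta$ of the perturbation, let $\theta_\eta=\hat\theta_t+\beta_tV_t^{-1/2}\eta$, let $x_\eta$ be the pseudo-action chosen, and put
\[
\ell_\eta(x)=\abs{x^\top\theta_\eta-K},\qquad
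r_\eta=\ell(x_\eta),\qquad w_\eta=w(x_\eta),\qquad
\Gamma_\eta=\beta_t(2+\norm{\eta}_2).
\]
Writing $V_t^{-1/2}x=w(x)u_x$ with $u_x$ a unit vector, and using Cauchy--Schwarz, we have
\begin{gather}
x^\top\theta_\eta=x^\top\hat\theta_t+\beta_tw(x)\,u_x^\top\eta,
\qquad \abs{x^\top(\hat\theta_t-\theta_*)}\le\beta_tw(x),\label{eq:lin}\\
\abs{\ell_\eta(x)-\ell(x)}\le\abs{x^\top(\theta_\eta-\theta_*)}\le\Gamma_\eta w(x).\label{eq:err}
\end{gather}
Likewise $\abs{x^\top(\theta-\theta_*)}\le2\beta_tw(x)$ for all $\theta\in\mathcal C_t$. Hence, for $x\in\X_t$,
\begin{equation}\label{eq:cert}
\mu(x)\ge2\beta_tw(x)\quad\Longrightarrow\quad x\in F_t\quad\Longrightarrow\quad\mu(x)\ge0 .
\end{equation}

\subsection{Distribution for \texorpdfstring{$\eta_t$}{eta}}
\begin{definition}\label{def:dist}
Let $\kappa=1+4C/\Delta$. We call $D^{TS}$ \emph{admissible} if $\eta\sim D^{TS}$ has two properties.
\begin{enumerate}
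\item For some $\nu>0$ and every unit vector $u$, the variable $u^\top\eta$ has a density that is at least $\nu$ on $[-\kappa,\kappa]$.
\item For some $c>0$ and $c'\ge1/d$, $\Prob\{\norm{\eta}_2^2>cd\log(c'd/\alpha)\}\le\alpha$ for all $\alpha\in(0,1)$.
\end{enumerate}
We then set $\rho=\inf_{\norm{u}_2=1}\Prob\{u^\top\eta\ge1\}\ge(\kappa-1)\nu>0$ and $M=(\E\norm{\eta}_2^2)^{1/2}$.
\end{definition}
Property~2 is the concentration condition of \citet{demirel2021}. We use it only to get $M^2\le cd(1+\log(c'd))$. Property~1 replaces their other condition, which we recall in \S\ref{sec:counter}. Their example $\mathcal N(0,\sigma^2I_d)$ is admissible for every $\sigma>0$ and $\Delta>0$. See Appendix~\ref{app:dist} for both facts.

Let $\gamma_t=\beta_t\sqrt{cd\log(c'd/\delta')}$, $G=\min\{C,\epsilon L\}$ and $\omega=G/(2(\beta_T+\gamma_T))$. Theorem~1 of \citet{demirel2021} asserts that, with probability at least $1-\delta$,
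\begin{align}
R_T\le{}&\Big(\beta_T+\big(1+\tfrac2p\big)\gamma_T\Big)\sqrt{2Td\log\Big(1+\frac{TL^2}{d\lambda}\Big)}
+\frac{2\gamma_T}{p}\sqrt{\frac{8TL^2}{\lambda}\log\frac4\delta}\notag\\
&+\frac{6Cd}{\log(1+\omega^2)}\log\Big(1+\frac{L^2}{\lambda\log(1+\omega^2)}\Big),\label{eq:old}
\end{align}
where $p\in(0,1]$ is the constant in that other condition. The corrected statement is as follows.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:1}--\ref{a:4} hold, with $\Delta$ as in \eqref{eq:delta}, and let $D^{TS}$ be admissible. Put
\[
g=\beta_T(2+M),\qquad
\Lambda=4d\log\Big(1+\frac{TL^2}{d\lambda}\Big)+2\log\frac4\delta,\qquad
h=\frac{\rho\Delta}{8},\qquad
q=\nu\min\Big\{1,\frac h{\beta_T}\Big\}.
\]
For every $T$, with probability at least $1-\delta$, SALE-LTS is safe in all rounds and
\begin{equation}\label{eq:new}
R_T\le\frac{6g}{\rho}\sqrt{T\Lambda}+LS\sqrt{2T\log\frac4\delta}+\frac{18g^2\Lambda}{hq^2}+2C .
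\end{equation}
Moreover, \eqref{eq:new} implies \eqref{eq:old}, for all $p\in(0,1]$ and $\epsilon>0$, once $T\ge T_0$. The threshold $T_0$ depends only on $d,\delta,\lambda,R,S,L,C,\Delta$ and $D^{TS}$ with its constants.
\end{thm}
As a function of $T$ and $d$, the first term of \eqref{eq:new} is $\mathcal O(T^{1/2}\log T\cdot d^{3/2}\log^{1/2}d)$. The third is $\mathcal O(d^4\log d\cdot\log^3T)$. Like the last term of \eqref{eq:old}, it is polylogarithmic in $T$.

\subsection{Preliminary Results}
In the three lemmas, the history is fixed as in \S\ref{sec:event}, and $\Prob$ and $\E$ refer to $\eta\sim D^{TS}$. Write $\bar r=\E r_\eta$ and $v=(\E w_\eta^2)^{1/2}$. The first lemma turns a bound that holds for some perturbations into a bound on the mean.

\begin{lemma}\label{l:copy}
For every $a\ge0$, we have $(\bar r-a)\,\Prob\{r_\eta\le a+\Gamma_\eta w_\eta\}\le3gv$.
\end{lemma}
\begin{proof}
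Let $\eta'$ be an independent copy of $\eta$. Since $x_{\eta'}\in F_t$, we have $\ell_\eta(x_\eta)\le\ell_\eta(x_{\eta'})$. Applying \eqref{eq:err} on both sides gives $r_\eta\le r_{\eta'}+\Gamma_\eta w_{\eta'}+\Gamma_\eta w_\eta$. Therefore
\[
(r_\eta-a)\,\mathbb I\{r_{\eta'}\le a+\Gamma_{\eta'}w_{\eta'}\}
\le\Gamma_{\eta'}w_{\eta'}+\Gamma_\eta w_{\eta'}+\Gamma_\eta w_\eta .
\]
Take expectations. The left side factors by independence. Each term on the right has mean at most $gv$, by Cauchy--Schwarz and $\E\Gamma_\eta^2\le g^2$.
\end{proof}

The next two lemmas supply the probabilities, one for $a=h$ and one for $a=0$. Their proofs are in Appendices~\ref{app:window} and~\ref{app:stall}.

\begin{lemma}\label{l:window}
$\Prob\{r_\eta\le h+\Gamma_\eta w_\eta\}\ge q$.
\end{lemma}

\begin{lemma}\label{l:stall}
$\Prob\{\Gamma_\eta w_\eta<r_\eta<\Delta/2\}\le1-\rho$.
\end{lemma}

To sum over rounds we use two standard facts.

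\begin{proposition}[{\citealp[Lemma~11]{abbasi2011}}]\label{p:pot}
If $\norm{x_t}_2\le L$ for all $t$ and $\lambda\ge\max\{1,L^2\}$, then
$\sum_{t=1}^T\norm{x_t}_{V_t^{-1}}^2\le2d\log(1+TL^2/(d\lambda))$.
\end{proposition}

\begin{proposition}\label{p:mart}
For $2\le t\le T$, let $Z_t\in[0,1]$ be $\Hh_{t+1}$-measurable, and let $\bar Z_t=\E[Z_t\mid\Hh_t]$. Each of the following holds with probability at least $1-\alpha$:
\[
\textup{(i)}\ \ \sum Z_t\le\sum\bar Z_t+\sqrt{\tfrac T2\log\tfrac1\alpha},
\qquad\qquad
\textup{(ii)}\ \ \sum\bar Z_t\le2\sum Z_t+2\log\tfrac1\alpha .
\]
\end{proposition}
\begin{proof}
Part (i) is the Azuma--Hoeffding inequality. For (ii), $e^{-z}\le1-z/2$ on $[0,1]$ gives $\E[e^{-Z_t}\mid\Hh_t]\le e^{-\bar Z_t/2}$. So $\exp\sum(\bar Z_t/2-Z_t)$ has mean at most $1$, and Markov's inequality applies.
\end{proof}

\subsection{Bounding the Regret}
We now prove Theorem~\ref{thm:main}.

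\paragraph{Bounding One Round} Keep the history fixed as in \S\ref{sec:event}. There are two cases.

If $\bar r\le2h$, Markov's inequality gives $\Prob\{r_\eta\ge\Delta/2\}\le4h/\Delta=\rho/2$. By Lemma~\ref{l:stall}, $\Prob\{r_\eta\le\Gamma_\eta w_\eta\}\ge\rho/2$. Lemma~\ref{l:copy} with $a=0$ then gives $\bar r\le6gv/\rho$.

If $\bar r>2h$, Lemma~\ref{l:window} and Lemma~\ref{l:copy} with $a=h$ give $q\bar r/2\le q(\bar r-h)\le3gv$. So $\bar r\le\bar r^2/(2h)\le18g^2v^2/(hq^2)$.

Restore the time index, so that $\bar r_t=\E[\ell(x_t)\mid\Hh_t]$ and $v_t^2=\E[\norm{x_t}^2_{V_t^{-1}}\mid\Hh_t]$. We have shown that
\begin{equation}\label{eq:round}
\bar r_t\le\frac{6g}{\rho}\,v_t+\frac{18g^2}{hq^2}\,v_t^2\qquad\text{on }\hat E_t,\text{ for }2\le t\le T.
\end{equation}

\paragraph{Summing over Rounds} We always have $\ell(x_t)=\abs{(x_t-x_t^*)^\top\theta_*}\le2LS$. With $\alpha=\delta/4$, apply Proposition~\ref{p:mart}(i) to $\ell(x_t)/(2LS)$ and Proposition~\ref{p:mart}(ii) to $\norm{x_t}^2_{V_t^{-1}}$. Together with Propositions~\ref{p:conf} and~\ref{p:pot}, this shows that with probability at least $1-\delta$ every $\hat E_t$ holds and
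\[
\sum_{t=2}^T\ell(x_t)\le\sum_{t=2}^T\bar r_t+LS\sqrt{2T\log\frac4\delta},
\qquad\qquad
\sum_{t=2}^Tv_t^2\le\Lambda .
\]
On this event all rounds are safe, by \eqref{eq:cert} and because $x_1$ is a seed. Sum \eqref{eq:round}, use $\sum v_t\le\sqrt{T\Lambda}$, and add $\ell(x_1)\le2C$. This proves \eqref{eq:new}.

Finally, let $T\to\infty$ with the other parameters fixed. Since $\sqrt\lambda S\le\beta_T=\mathcal O(\sqrt{\log T})$, the right side of \eqref{eq:new} is $\mathcal O(\beta_T\sqrt{T\log T})$. The right side of \eqref{eq:old} is at least $\gamma_T\sqrt{2Td\log(1+TL^2/(d\lambda))}$, which has order $\beta_T\sqrt T\log T$. This gives $T_0$. \qed

\section{Counterexamples}\label{sec:counter}
\subsection{The Instance}
Take $\mathcal Z=\{1\}$, $\mathcal A=[0,1]$, $\theta_*=(1,2)$ and $K=2$. For $\Delta\in[0,1]$, let $[C_1,C_2]=[1-\Delta,3+\Delta]$. The only seed is $s=(1,0)$, which has loss $1$ and margin $\Delta$. The noise is zero, $R\ge0$ is arbitrary, $L=\sqrt2$, $\lambda=2$ and $S=3$. Thus $\beta_t\ge\sqrt{18}$. The distribution $D^{TS}$ is either $\mathcal N(0,I_2)$ or uniform on $(-1,0)^2$.

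This instance meets all the hypotheses of \citet{demirel2021}. Their attainability assumption holds with $\epsilon=1/2$, since $\norm{\theta-\theta_*}_2\le1/2$ implies $\theta_1<2<\theta_1+\theta_2$. Both distributions have densities and satisfy Property~2 with $c=c'=2$. Their remaining condition concerns unit vectors $u$ and unconstrained minimizers $\tilde x$ of the sampled loss. It requires that
\begin{equation}\label{eq:oldcond}
\frac{C_1-K}{\beta_t\norm{\tilde x}_{V_t^{-1}}}+1\le u^\top\eta_t\le\frac{C_2-K}{\beta_t\norm{\tilde x}_{V_t^{-1}}}-1
\end{equation}
have conditional probability greater than $p$, given the events
\[
D_t=\Big\{\max_{x\in\X}\norm{x}_{V_t^{-1}}<\omega\Big\}
\qquad\text{and}\qquad
E_t=\hat E_t\cap\{\norm{\eta_t}_2\le\gamma_t/\beta_t\}.
\]
Here $K$ is the midpoint, so \eqref{eq:oldcond} reads $\abs{u^\top\eta_t}\le C/(\beta_t\norm{\tilde x}_{V_t^{-1}})-1$. On $D_t$ the right side exceeds $\gamma_t/\beta_t$, because $G\le C$. Thus $D_t\cap E_t$ implies \eqref{eq:oldcond}, and the condition holds with $p=1/2$ for any $D^{TS}$. (It is vacuous in rounds where $D_t$ cannot occur.)

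\subsection{Discussion of Results}
\begin{proposition}\label{p:counter}
In this instance, $R_T=T$ almost surely in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Delta=0$ and $D^{TS}=\mathcal N(0,I_2)$.
\item $\Delta=\sqrt{18/(T+1)}$ with $T\ge17$, and $D^{TS}=\mathcal N(0,I_2)$.
\item $\Delta=1$ and $D^{TS}$ is uniform on $(-1,0)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We show by induction that $x_t=s$. If only $s$ has been played before round $t$, then $V_t=\operatorname{diag}(t+1,2)$ and $\hat\theta_t=(\frac{t-1}{t+1},0)$.

In cases (a) and (b), $\beta_t/\sqrt{t+1}\ge\Delta$. The point $\theta=\hat\theta_t-(\beta_t/\sqrt{t+1},0)$ lies in $\mathcal C_t$, and $x^\top\theta<1-\Delta=C_1$ for all $x\in\X_t$. So $\hat\X^s_t$ is empty and $x_t=s$.

In case (c), $\tilde\theta_{t,1}<1$ and $\tilde\theta_{t,2}<0$. The sampled loss of $(1,a)$ is $2-\tilde\theta_{t,1}-a\tilde\theta_{t,2}$, which strictly increases with $a$. So again $x_t=s$.
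\end{proof}

\paragraph{The Added Restrictions} With $p=1/2$, the right side of \eqref{eq:old} is $\mathcal O(\sqrt T\log^{3/2}T)$ uniformly in $\Delta\in[0,1]$. Each case therefore contradicts the printed theorem for large $T$. Case (a) shows that Assumption~\ref{a:4} cannot be dropped. Case (c) shows that the original condition on $D^{TS}$ is too weak even when the seed has a margin. Case (b) shows that after both repairs, \eqref{eq:old} still cannot hold at every horizon.

\paragraph{The Error in the Original Proof} Lemma~1 of \citet{demirel2021} claims that $D_t$ fails in only polylogarithmically many rounds. Its proof counts the rounds in which the \emph{played} point has large width. The last step then treats this as a count of the rounds in which \emph{some} point has large width. In the runs above, $\norm{(1,1)}_{V_t^{-1}}>1/\sqrt2>\omega$, so $D_t$ fails in all $T$ rounds.

\section{Concluding Remarks}
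With one strictly safe seed per round, of margin at least $\Delta$, Gaussian SALE-LTS attains the regret rate claimed for it, and in fact a slightly better one. Convexity of the sampled loss replaces the uniform control of uncertainty on which the original argument relied. For Gaussian perturbations, the margin enters only the polylogarithmic term of \eqref{eq:new}. We did not optimize that term. It has a higher power of $d$ than the last term of \eqref{eq:old}, and its factor $\nu^{-2}$ is exponential in $(C/\Delta)^2$. The threshold $T_0$ is also far too large to be of practical use, so at a given horizon one should use \eqref{eq:new}.

\appendix
\section{Proof of Lemma~\ref{l:window}}\label{app:window}
We first find a feasible point whose loss is at most a constant times its width. For $\alpha\in[0,1]$, let $y_\alpha=(1-\alpha)x_t^*+\alpha s_t\in\X_t$. Then $\ell(y_\alpha)=\alpha\ell(s_t)\le2C\alpha$, and $\mu(y_\alpha)\ge\alpha\Delta$ because $\mu$ is concave. Take the largest $\alpha\in[0,1]$ with
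\[
2\beta_tw(y_\alpha)\ge\alpha\Delta ,
\]
which exists since the condition is closed and holds at $0$. Put $y=y_\alpha$. If $\alpha=1$, then $y=s_t\in F_t$. Otherwise equality holds by continuity, and $y\in F_t$ by \eqref{eq:cert}. In both cases $\ell(y)\le(4C/\Delta)\beta_tw(y)$.

By \eqref{eq:lin}, it follows that $K-y^\top\hat\theta_t=b\,\beta_tw(y)$ for some $b\in[-\kappa,\kappa]$, and that
\[
\ell_\eta(y)=\beta_tw(y)\,\abs{u_y^\top\eta-b}\le\beta_T\,\abs{u_y^\top\eta-b}.
\]
The points of $[-\kappa,\kappa]$ within $h/\beta_T$ of $b$ form an interval of length at least $\min\{1,h/\beta_T\}$. So $\ell_\eta(y)\le h$ with probability at least $q$. On that event $\ell_\eta(x_\eta)\le h$, and \eqref{eq:err} gives $r_\eta\le h+\Gamma_\eta w_\eta$. \qed

\section{Proof of Lemma~\ref{l:stall}}\label{app:stall}
Let $B=\{\eta:\Gamma_\eta w_\eta<r_\eta<\Delta/2\}$, which we may assume is nonempty. For $\eta\in B$, let $\tau_\eta\in\{-1,1\}$ be the sign of $x_\eta^\top\theta_*-K$.

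\paragraph{The sampled model misses the target everywhere} Let $\eta\in B$. By \eqref{eq:delta}, the distance from $x_\eta^\top\theta_*$ to each limit is either $r_\eta$ or at least $\Delta-r_\eta>r_\eta$. Since $x_\eta$ is safe,
\[
\mu(x_\eta)\ge r_\eta>\Gamma_\eta w_\eta\ge2\beta_tw(x_\eta).
\]
By continuity and \eqref{eq:cert}, $F_t$ contains a neighborhood of $x_\eta$ in $\X_t$. So $x_\eta$ is a local minimizer of the convex function $\ell_\eta$ on $\X_t$, and hence a global one. By \eqref{eq:err}, $x_\eta^\top\theta_\eta-K$ is nonzero with sign $\tau_\eta$. Thus $\ell_\eta$ has no zero on the convex set $\X_t$, and
\begin{equation}\label{eq:sign}
\tau_\eta\,(x^\top\theta_\eta-K)>0\qquad\text{for all }x\in\X_t .
\end{equation}

\paragraph{It always misses on the same side} Let $\eta,\eta'\in B$, labeled so that $\Gamma_{\eta'}\le\Gamma_\eta$. By \eqref{eq:err}, $\abs{x_\eta^\top(\theta_{\eta'}-\theta_*)}\le\Gamma_\eta w_\eta<r_\eta$, so $x_\eta^\top\theta_{\eta'}-K$ has sign $\tau_\eta$. By \eqref{eq:sign} for $\eta'$, it also has sign $\tau_{\eta'}$. Hence $\tau_\eta$ takes a single value $\tau$ on $B$.

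Now let $u=-\tau u_{x_t^*}$. If $u^\top\eta\ge1$, then \eqref{eq:lin} at $x=x_t^*$ gives $\tau(x^\top\theta_\eta-K)\le\beta_tw(x)(1-u^\top\eta)\le0$, so $\eta\notin B$ by \eqref{eq:sign}. This happens with probability at least $\rho$. \qed

\section{Distribution for \texorpdfstring{$\eta_t$}{eta}}\label{app:dist}
Property~2 with $\alpha=e^{-z}$ says that $\Prob\{\norm{\eta}_2^2>cd\log(c'd)+cdz\}\le e^{-z}$ for $z>0$. Integrating over $z$ gives $M^2\le cd(1+\log(c'd))$.

If $\eta\sim\mathcal N(0,\sigma^2I_d)$, then $u^\top\eta\sim\mathcal N(0,\sigma^2)$ for every unit $u$. With $\Phi$ the standard normal distribution function, we get
\[
\nu=\frac{e^{-\kappa^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}},\qquad
\rho=\Phi(-1/\sigma),\qquad M=\sigma\sqrt d .
\]
A union bound over the coordinates, using $\Prob\{\abs{\eta_i}>z\}\le2e^{-z^2/(2\sigma^2)}$, gives Property~2 with $c=2\sigma^2$ and $c'=2$.

\small
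\begin{thebibliography}{10}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille2017}
M.~Abeille and A.~Lazaric.
Linear Thompson sampling revisited. In \emph{AISTATS}, 2017. arXiv:1611.06534.

\bibitem[Abeille et~al.(2025)]{abeille2025}
M.~Abeille, D.~Janz, and C.~Pike-Burke.
When and why randomised exploration works (in linear bandits). In \emph{ALT}, 2025. arXiv:2502.08870.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal.
Thompson sampling for contextual bandits with linear payoffs. In \emph{ICML}, 2013.

\bibitem[Demirel et~al.(2021)]{demirel2021}
I.~Demirel, M.~U. Ozdemir, and C.~Tekin.
Safe linear leveling bandits. arXiv:2112.06728, 2021.

\bibitem[Demirel et~al.(2022)]{demirel2022}
I.~Demirel, A.~A. Celik, and C.~Tekin.
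ESCADA: Efficient safety and context aware dose allocation for precision medicine. In \emph{NeurIPS}, 2022. arXiv:2111.13415.

\bibitem[Gangrade and Saligrama(2025)]{gangrade2025}
A.~Gangrade and V.~Saligrama.
Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

\bibitem[Moradipari et~al.(2021)]{moradipari2021}
A.~Moradipari, S.~Amani, M.~Alizadeh, and C.~Thrampoulidis.
Safe linear Thompson sampling with side information. \emph{IEEE Transactions on Signal Processing}, 69, 2021. arXiv:1911.02156.

\bibitem[Pacchiano et~al.(2021)]{pacchiano2021}
A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang.
Stochastic bandits with linear constraints. In \emph{AISTATS}, 2021.

\bibitem[Russo(2019)]{russo2019}
D.~Russo.
Worst-case regret bounds for exploration via randomized value functions. In \emph{NeurIPS}, 2019. arXiv:1906.02870.
\end{thebibliography}

\end{document}
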